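# Hardness of Learning from Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

DNF formulas can be learned in polynomial time from a uniform random walk on the hypercube. We prove lower bounds just beyond this result. If Goldreich's generator of locality $k$ can have stretch $N^{k^{1/2+\gamma}}$ for some $\gamma>0$ and infinitely many $k$, then no polynomial time random walk algorithm weakly learns depth-three circuits or agnostically learns DNF. If noisy parity is nearly exponentially hard at every constant noise rate, then no such algorithm learns finite automata with persistent random noise, although membership queries suffice for this task. With no assumption, we show that constant-depth circuits with parity gates are learnable from a random walk in quasipolynomial time if and only if they are so learnable from independent examples.

# 1 Introduction

## 1.1 Motivation

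Many classes of Boolean functions can be learned with membership queries but seem hard to learn from independent random examples. The Random Walk model lies between these two settings. The learner is passive, but consecutive examples are neighbors in the hypercube. Bshouty, Mossel, O'Donnell and Servedio [12] showed that this correlation is enough to learn DNF in polynomial time, even with random classification noise. They asked whether broader classes can be learned in the same way.

It has not been clear where the power of the model ends. Lower bounds for membership queries apply to random walks, but these are known only for fairly rich classes. Lower bounds for independent examples reach much simpler classes, but they fail once the learner sees the effect of flipping one bit. The separation between walks and queries in [12] stores a secret key at a few points which the walk never reaches. It leaves open the possibility that walks are as good as queries for the standard concept classes.

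## 1.2 Our results: the limits of random walks

We give a method for turning independent examples of one function into a labeled random walk for a slightly more complex function. Our first theorem shows that the DNF algorithm cannot be extended by even one layer of gates. The assumptions are stated precisely in Section 2.2.

**Theorem 1** *Suppose that for some $\gamma>0$ and infinitely many $k$ there is a secure local generator of locality $k$ and stretch $N^{k^{1/2+\gamma}}$ (Assumption A). Then depth-three circuits of size $s$ cannot be weakly learned from a random walk in time $\mathrm{poly}(s)$, even with noiseless labels and at most $\log^2 s$ variables.*

*If the XOR-MAJ generator of locality $\log N$ cannot be broken in time $N^{o(\log N)}$, then these circuits cannot be weakly learned from a random walk in time $s^{(\log s)^{1/15}}$.*

The noise tolerance of the DNF algorithm also does not extend to adversarial labels.

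**Theorem 2** *Under Assumption A, $s$-term DNF cannot be agnostically learned to excess error $1/s$ from a random walk in time $\mathrm{poly}(s)$. If instead noisy parity in dimension $m$ requires time $2^{m^{2/3+\gamma}}$ at some constant noise rate (Assumption B), then this task cannot be performed in time $s^{(\log s)^{\gamma/6}}$.*

Both problems can be solved in quasipolynomial time from independent examples [23, 21], so the quantitative bounds have the right form.

Our third theorem separates walks from queries on a classical problem. Ron and Rubinfeld [26] learn deterministic finite automata under the uniform distribution in polynomial time, using membership queries whose answers carry persistent random noise.

**Theorem 3** *Suppose that noisy parity in dimension $m$ requires time $2^{m^{1-o(1)}}$ at every constant noise rate (Assumption C). Then for every constant $\eta\in(0,\frac12)$, automata with $s$ states cannot be learned to error $1/s$ in time $\mathrm{poly}(s)$ from a random walk with persistent noise of rate $\eta$.*

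Finally, once parity gates are available, walks give essentially no advantage over independent examples. This statement is unconditional.

**Theorem 4** *Let $T$ be a time-constructible bound with $s\le T(s)\le 2^{s^{1/10}}$ for large $s$. Suppose that $\mathrm{AC}^0[\oplus]$ circuits of size $s$ and depth $d+4$ can be learned to error $1/s$ from a random walk in time $T(s)$. Then those of size $s$ and depth $d$ can be learned to error $1/s$ from independent uniform examples in time $T(s^{10})^{O(1)}$. The same holds if further types of gates are allowed in both classes.*

With queries, $\mathrm{AC}^0[\oplus]$ is learnable in quasipolynomial time [13]. Whether independent examples permit subexponential time is Problem 5.1 of [18]. If this class contains subexponentially secure weak pseudorandom functions, as conjectured in [11], then by Theorem 4 random walk learners need time $2^{s^{\Omega(1)}}$.

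The proofs share one plan. A single step of the walk has too little entropy to carry a fresh independent example. We therefore place the unknown function on one coset of a linear code, which the walk visits only in short, well separated bursts. We hash the input so that independent examples can be planted at the few points of a burst. We then move each burst onto planted points without changing the distribution of the walk. Most of the work lies in finding hash functions which a depth-three circuit or an automaton can compute.

## 1.3 Previous Work

The Random Walk model is due to Bartlett, Fischer and Höffgen [7]. Positive results after [12] include [25, 4, 20, 14]. Roch [25] proved a statistical query lower bound in the weaker Noise Sensitivity model. Elbaz, Lee, Servedio and Wan [16] used one-way functions to build a class which is learnable from walks but not from independent examples. Kharitonov's lower bound [22] holds even with queries, but it requires a large constant depth. We know of no earlier superpolynomial lower bound in the Random Walk model for any of the problems in Theorems 1–3.

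The closest results concern independent examples. Applebaum and Raykov [3] and Daniely and Vardi [15] derived hardness for depth-three circuits from local generators, and [15] also treats automata. We use their observation that an OR gate can guess the seed bits which a local predicate reads.

Several other ingredients are also known. Error-correcting codes are used to make local queries useless in [5, 8], and to strengthen weak pseudorandom functions in [10]. Distance alone is not enough here, since a walk does pass between nearby codewords. We also use sparse parity checks [17], overlapping subsets of the input in the manner of [24], and polynomial hashing [27]. Writing a dense parity example as a sum of table entries, as in Section 6, is related to the reductions in [6].

# 2 Preliminaries

Inputs lie in $\mathbf F_2^n$. Function values lie in $\{+1,-1\}$, with $-1$ meaning TRUE. Logarithms are to base 2. The size of a circuit is its number of gates, and negations do not count toward depth. We write $\mathbf F$ for the field with $2^b$ elements and identify it with $\mathbf F_2^b$. We regard $y\in\mathbf F^t$ as a polynomial of degree less than $t$, and write $y[u]$ for its value at $u\in\mathbf F$.

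## 2.1 Learning models

We use the updating form of the Random Walk oracle. The first point $X_1$ is uniform. At each later step a uniform coordinate is announced and replaced by a fresh uniform bit. The learner sees every point and its label. This oracle simulates the bit-flipping one with constant slowdown [12, Section 3]. We call the sequence of announced coordinates the *schedule*.

A learner is given $n$ and a size bound $s\ge n$. It outputs a circuit $h$ of any form and must succeed with probability $2/3$. Error is measured under the uniform distribution.

- It *weakly learns* $f$ in time $T$ if it runs in time $T$ and achieves $\mathbf E[hf]\ge 1/T$.
- It *agnostically learns* $s$-term DNF to excess error $\epsilon$ if, for every labeling function, the error of $h$ exceeds that of the best $s$-term DNF by at most $\epsilon$.

Under *persistent noise* of rate $\eta$, the label of $x$ is $f(x)\xi(x)$. The signs $\xi(x)$ are independent, equal $-1$ with probability $\eta$, and are chosen once and for all. The goal is still to approximate $f$. Noise rates are rational constants.

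## 2.2 Hardness assumptions

An algorithm *breaks* a source of labeled examples if, for infinitely many lengths, it distinguishes the source with advantage more than $1/3$ from the same examples with independent uniform labels.

The *local generator* [19] with a $k$-ary predicate $P$ has a uniform seed $z\in\{0,1\}^N$. An example is a uniform tuple $(i_1,\dots,i_k)$ of distinct indices, labeled $P(z_{i_1},\dots,z_{i_k})$.

**Assumption A** *There is $\gamma>0$ such that for infinitely many $k$, some $k$-ary predicate gives a local generator which cannot be broken in time $\mathrm{poly}(N)$ from $N^{k^{1/2+\gamma}}$ examples.*

The usual candidate is XOR-MAJ, the parity of half of the bits plus the majority of the rest. It is conjectured to withstand $N^{\Omega(k)}$ examples, for both constant and logarithmic $k$ [2, 3]. Assumption A is weaker than this conjecture. It is stronger than the basic assumption of [15], where the exponent only has to tend to infinity.

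In *noisy parity* there is a uniform secret $z\in\mathbf F_2^m$. An example is a uniform $\alpha\in\mathbf F_2^m$ with label $\langle z,\alpha\rangle$, flipped independently with probability $\eta$. The algorithm of [9] takes time $2^{O(m/\log m)}$. In the next two assumptions, only the running time limits the number of examples.

**Assumption B** *For some $\eta\in(0,\frac12)$ and $\gamma\in(0,\frac13)$, noisy parity cannot be broken in time $2^{m^{2/3+\gamma}}$.*

**Assumption C** *For every $\eta\in(0,\frac12)$ and $\gamma>0$, noisy parity cannot be broken in time $2^{m^{1-\gamma}}$.*

# 3 Building a walk from small shapes

In this section we show that a walk can be labeled on a sparse coset if random translates of small sets can be labeled there.

Fix integers $t$, $T$ and $n\ge4\log T$, and put
$$\tau=\lceil n\ln(nT^3)\rceil,\qquad L=2t\tau .$$
Let $Z_\ell$ be the position after $\ell$ steps of a walk started at $0$. For $E\subseteq\mathbf F_2^n$ define
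$$\mathrm{hit}(E)=\sum_{\ell=1}^L\Pr[Z_\ell\in E].$$
If a random set $E$ contains each fixed vector with probability at most $q$, then
$$\mathbf E[\mathrm{hit}(E)]\le Lq. \tag{1}$$

**Definition 5** *Let $V\subseteq\mathbf F_2^n$ be a subspace of codimension $r$, and let $\mathrm{Bad}\subseteq V\setminus\{0\}$. The pair $(V,\mathrm{Bad})$ is* sparse *if*
$$\max\{\tau2^{-r},\ \mathrm{hit}(V\setminus\{0\})\}\le T^{-3/t}\qquad\text{and}\qquad\mathrm{hit}(\mathrm{Bad})\le T^{-3}.$$
*A* shape *is a set $\Sigma\subseteq V$ of at most $t$ vectors, no two of which differ by an element of $\mathr{Bad}$. A* shape oracle *for $f$ on a coset $U$ of $V$ takes a shape $\Sigma$. It returns a fresh uniform $x\in U$ and the values $f(x+\Delta)$ for $\Delta\in\Sigma$, each flipped independently with probability $\eta$.*

**Theorem 6** *Let $(V,\mathrm{Bad})$ be sparse. Using a shape oracle for $f$ on $U$, one can generate a walk $X_1,\dots,X_T$, its schedule, and the persistently $\eta$-noisy labels of its points in $U$, up to statistical distance $5T^{-2}$. The expected number of oracle calls is at most $T^2$, and the remaining work takes expected time $\mathrm{poly}(n,T)$.*

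**Proof:** Call a time $p$ a *visit* if $X_p\in U$. Cut the sequence of visits wherever consecutive visits are more than $\tau$ apart, and call the pieces *bursts*. Call the schedule *covering* if every $\tau$ consecutive steps update every coordinate. This fails with probability at most $Tne^{-\tau/n}\le T^{-2}$.

Given the schedule, the walk is determined by a string $\omega$ of independent uniform bits: the $n$ initial bits and one bit for each update. A bit is *alive* from the time it is written until its coordinate is next updated. Under a covering schedule each bit is alive at no more than $\tau$ consecutive times. Hence stretches of the walk which are more than $\tau$ apart are independent.

*Bursts are translates of shapes.* Consider a burst starting at a given time $p$.

If it lasts more than $L$ steps, then each of the $t$ windows $(p+2i\tau,\,p+(2i+1)\tau]$, $0\le i<t$, contains a visit. Under a covering schedule this has probability at most $(\tau2^{-r})^t\le T^{-3}$.

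If it lasts at most $L$ steps and contains more than $t$ distinct points, then $t$ times in succession the walk goes from a point of $U$ to a different point of $U$ within $L$ steps. By translation invariance and the strong Markov property, this has probability at most $\mathrm{hit}(V\setminus\{0\})^t\le T^{-3}$.

Also, the probability that any two points at most $L$ steps apart differ by an element of Bad is at most $T\cdot\mathrm{hit}(\mathrm{Bad})$. Summing over $p$, we find that except with probability $4T^{-2}$, the schedule is covering and the points of each burst form a translate of a shape.

*The simulation.* Draw a schedule and a string $\omega$, and abort if the event just described fails. We move the bursts, one after another, to places where their labels are known.

For a time interval $I$ and $c\in V$, form $\omega^{I,c}$ by adding $c_i$ to every bit of coordinate $i$ which is alive at some time in $I$. This is an action of the group $V$ on strings $\omega$. It adds $c$ to $X_p$ for $p\in I$, and it leaves $X_p$ unchanged when $p$ is at distance at least $\tau$ from $I$.

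Let $E_I$ be the set of $\omega$ for which the endpoints of $I$ are the first and last visit of a burst. Suppose $\omega$ and $\omega^{I,c}$ both lie in $E_I$. They have the same visits inside $I$ because $c\in V$, and neither has a visit at distance $1,\dots,\tau$ from $I$. So they have the same visits everywhere, and all other bursts consist of the same points.

To process the burst spanning $I=[p,p']$, call the oracle on $\{X_q-X_p: q\in I\text{ is a visit}\}$. Let $x$ be the point returned, and put $c=x-X_p$. If $\omega^{I,c}\in E_I$, replace $\omega$ by $\omega^{I,c}$ and record the labels. Otherwise call the oracle again.

*Correctness.* Since $c$ is uniform in $V$, this step replaces $\omega$ by a uniform element of the part of its orbit which has the same visits. It therefore preserves the distribution of $\omega$ given the schedule, the visits and the event of not aborting. It does not disturb labels recorded earlier. Acceptance does not depend on the labels, so their noise remains independent of the walk.

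The result differs from persistent noise only if two bursts share a point. Points more than $\tau$ steps apart are independent, so this has probability at most $T^22^{-n}\le T^{-2}$.

*Number of calls.* Let $\rho_I(\omega)$ be the fraction of the orbit of $\omega$ which lies in $E_I$. The expected number of calls made for $I$ is at most $\mathbf E[\mathbf 1_{E_I}/\rho_I]$. This is at most 1, because the average of $\mathbf 1_{E_I}/\rho_I$ over each orbit is 0 or 1. There are at most $T^2$ intervals. $\square$

We will build shape oracles from the following observation.

**Lemma 7** *Let $x\mapsto(u(x),y(x))$ be a linear map whose restriction to an affine subspace $U$ is onto. Let $a(x)=\Gamma(u(x),y(x))$, where $\Gamma$ is efficiently computable and linear in its second argument. Let $\Sigma$ be a set of vectors such that for every $u$, the image of the affine map*
$$y\mapsto\big(\Gamma(u+u(\Delta),\,y+y(\Delta))\big)_{\Delta\in\Sigma}$$
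*has codimension at most $\rho$ over $\mathbf F_2$. Then from an expected $|\Sigma|2^\rho$ or fewer independent uniform $\eta$-noisy examples of a function $F$, one can generate a uniform $x\in U$ together with independently $\eta$-noisy values of $F(a(x+\Delta))$ for all $\Delta\in\Sigma$.*

**Proof:** Choose $u$ uniformly. Draw batches of $|\Sigma|$ examples until their inputs form a point of the image. Choose $y$ uniformly among the preimages of that point, and choose $x\in U$ uniformly among the preimages of $(u,y)$. The nonempty fibers of an affine map have equal size. Hence $y$ is uniform given $u$, and $x$ is uniform. The labels of the last batch are the required values. $\square$

We call the least such $\rho$ the *defect* of $\Sigma$.

# 4 Hashing in depth three

In this section we reduce a learning problem with independent examples to learning depth-three circuits from a walk.

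**Definition 8** *A* block function *is a function on $\mathbf F^k$ of the form $F(\alpha)=P(\zeta_1(\alpha_1),\dots,\zeta_k(\alpha_k))$, where each $\zeta_j$ maps $\mathbf F$ to $\{0,1\}$.*

Throughout the section, $k$ is at least a large absolute constant, and $b$ and $C$ are integers with $b\ge\sqrt k$ and $3\le C\le\sqrt k/8$. We set
$$t=16C,\quad K=\lceil\sqrt k\rceil,\quad w=tKb\lceil\log k\rceil,\quad n=Kw,\quad T=2^{Cw},\quad B=8Cw/b. \tag{2}$$
Note that $k\log k\le w$ and $2^n\ge T^8$.

We choose $w+k$ groups of linear forms independently. For each group, choose a *support* which contains each coordinate independently with probability $1/K$. The forms of the group are independent uniform linear forms in the coordinates of its support.

The first $w$ groups have one form each, and together they make a matrix $H$. The remaining $k$ groups have $(t+1)b$ forms each. We read the values of the $j$th of them as a *fingerprint* $u_j(x)\in\mathbf F$ and a polynomial $y_j(x)\in\mathbf F^t$. The hash function is
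$$a(x)=(a_1(x),\dots,a_k(x)),\qquad a_j(x)=y_j(x)[u_j(x)].$$
Let $V=\ker H$. Let Bad be the set of nonzero $\Delta\in V$ such that $u_j(\Delta)=0$ for at least $B$ values of $j$.

Each $a_j$ reads only about a $1/K$ fraction of the input. The next lemma says that, even so, distinct points of a burst share few fingerprints. Its proof is in Appendix A.

**Lemma 9** *With probability at least $0.9$, every support has size at most $2w$, the forms are linearly independent, and $(V,\mathrm{Bad})$ is sparse.*

Let $\mathcal F_w$ be the class of $n$-variable circuits of size at most $2^{5w}$ which are ORs of at most $2^{2w}$ CNFs.

**Theorem 10** *Let $\mathcal D$ be a distribution on block functions which can be sampled in time $2^{O(w)}$, and let $0\le\eta<\frac12$. Suppose that for every $f\in\mathcal F_w$, algorithm $\mathcal A$ runs in time $T$ on a walk with persistent noise of rate $\eta$, and with probability at least $1/2$ achieves $\mathbf E[hf]\ge1/T$.*

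*Then there is an algorithm which runs in time $2^{O(C^3w)}$ on independent uniform $\eta$-noisy examples of $F\sim\mathcal D$. With probability at least $1/(10T)$ it outputs a randomized predictor whose correlation with $F$ is at least $1/(2T)$.*

**Proof:** Choose the forms, and assume that the conclusion of Lemma 9 holds. Choose $v^*\in\mathbf F_2^w$ uniformly and put $F_{v^*}=F$. For every other $v$, draw $F_v\sim\mathcal D$ independently. Define
$$f(x)=F_{Hx}(a(x)).$$

We first check that $f\in\mathcal F_w$. The top OR ranges over the value $v$ of $Hx$ and over the $k$-bit inputs accepted by the outer predicate of $F_v$. This gives at most $2^{w+k}\le2^{2w}$ cases. Each case is a conjunction of $w+k$ conditions, and each condition involves at most $2w$ variables. So each case is a CNF with at most $2w2^{2w}$ clauses, and the total size is at most $2^{5w}$.

Next we bound the defect of a shape $\Sigma$. A polynomial of degree less than $t$ can take arbitrary values at $t$ distinct points. So in block $j$, the codimension over $\mathbf F$ is $|\Sigma|$ minus the number of distinct values $u_j(\Delta)$. This is at most the number of pairs in $\Sigma$ with equal $j$th fingerprints. Each pair has fewer than $B$ equal fingerprints, so the defect is at most
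$$\binom t2Bb\le1024\,C^3w .$$
Lemma 7 thus gives a shape oracle for $f$ on $U=\{x:Hx=v^*\}$.

Use Theorem 6 to generate a walk with labels on $U$. On the other cosets we know $f$, so we supply the labels and the noise ourselves. The expected time is $2^{O(C^3w)}$. Stopping at $T^2$ times this bound raises the statistical error to at most $6T^{-2}$. Run $\mathcal A$ on the result to obtain $h$.

Consider first a perfect simulation. Let $c_v$ be the correlation of $h$ with $f$ on the coset $Hx=v$. With probability at least $1/2$ the average of the $c_v$ is at least $1/T$. In that case at least a $1/(2T)$ fraction of them are at least $1/(2T)$. The $F_v$ are independent and identically distributed, so $v^*$ is independent of $f$ and $h$. Allowing for the choice of forms and the simulation error, we get $c_{v^*}\ge1/(2T)$ with probability at least
$$0.9\left(\frac1{4T}-\frac6{T^2}\right)\ge\frac1{10T}.$$

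On input $\alpha$, the predictor samples $x\in U$ with $a(x)=\alpha$, as in Lemma 7 with $\Sigma=\{0\}$, and outputs $h(x)$. For uniform $\alpha$ this $x$ is uniform in $U$, and $f(x)=F(\alpha)$. The correlation of the predictor is therefore $c_{v^*}$. $\square$

# 5 Depth-three circuits and agnostic learning of DNF

To apply Theorem 10 to agnostic learning, we need one more lemma. We keep the parameters (2).

**Lemma 11** *Fix $0\le\eta<\frac12$, let $w$ be large and let $s=2^{5w}$. A time $T$ random walk algorithm which agnostically learns $s$-term DNF to excess error $1/s$ yields an algorithm $\mathcal A$ as in Theorem 10.*

**Proof:** Let $f\in\mathcal F_w$. We claim that some $s$-term DNF $\psi$, possibly constant, has $\mathbf E[-f\psi]\ge2^{-2w-2}$.

If $f$ is TRUE with probability at most $1/4$, take the constant TRUE. Otherwise one of the CNFs of $f$ is satisfied with probability $q\ge2^{-2w-2}$. Its negation is a DNF $\psi$, and $\mathbf E[-f(\psi+1)/2]=q$. So either $\psi$ or the constant FALSE proves the claim.

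Run the agnostic learner on the negated labels $g=-f\xi$. With probability $2/3$ it returns $h$ with $\mathbf E[gh]\ge\mathbf E[g\psi]-2/s$. The hypothesis depends on at most $T$ values of $\xi$. By Chebyshev's inequality, with probability at least $0.9$ we have
$$\big|\mathbf E[g\phi]-(1-2\eta)\mathbf E[-f\phi]\big|\le2T2^{-n}+5\cdot2^{-n/2}$$
for both $\phi=\psi$ and $\phi=h$. Since $2^n\ge T^8$, it follows that $\mathbf E[-fh]\ge2^{-3w}\ge1/T$. Output $-h$. $\square$

**Proof of Theorem 1:** Suppose that an algorithm $\mathcal A$ as in Theorem 10 exists for $\eta=0$. We break the local generator with seed length $N=k2^b$, using $2^{O(C^3w)}$ time and examples.

Split $[N]$ into $k$ parts of size $2^b$. A *trial* uses fresh examples and a fresh random permutation of $[N]$. It renames the indices by this permutation. It keeps only the examples whose $j$th index lies in the $j$th part for every $j$, which happens with probability at least $k^{-k}\ge2^{-w}$.

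The kept examples are uniform examples of a block function. After renaming, the seed is uniform among strings of its Hamming weight. So the distribution $\mathcal D$ of this block function depends only on that weight.

For each of the $N+1$ possible weights, run $100T$ trials. In each trial, apply Theorem 10 and test the predictor on $T^3$ further kept examples. Accept if some empirical correlation is at least $1/(4T)$. For true labels and any seed, we accept with probability at least $0.9$. For uniform labels, each test passes with probability at most $e^{-T/32}$, so we accept with probability $o(1)$.

Now suppose depth-three circuits are weakly learnable in time $s^c$ for an integer $c$. Take $C=5c$. Fix a large $k$ from Assumption A and let $b$ grow. The attack takes time $\mathrm{poly}(N)$ and uses
$$2^{O(C^3w)}=N^{O(C^4\sqrt k\log k)}\le N^{k^{1/2+\gamma}}$$
examples, which is a contradiction. The number of variables is $n\le w^2\le\log^2s$.

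For the second statement, let $k$ be a growing power of 2. Take $b=k-\log k$, so that $N=2^k$, and take $C=\lceil k^{1/9}\rceil$. Then $\log s=5w=O(k^{29/18}\log k)$, so $s^{(\log s)^{1/15}}\le T$. The attack takes time $2^{O(k^{35/18}\log k)}=N^{o(\log N)}$. $\square$

**Proof of Theorem 2:** The first statement follows from Lemma 11 and the preceding proof.

For the second, take $k=b^2$, $m=kb=b^3$ and $C=\lceil m^{\gamma/5}\rceil$. Then $w=O(Cm^{2/3}\log m)$. Hence $5w\le m$ and $s^{(\log s)^{\gamma/6}}\le T$ for large $m$. By Lemma 11, a learner with the stated running time gives an algorithm $\mathcal A$.

A parity on $m$ bits is a block function, and we let $\mathcal D$ be uniform on parities. In each of $100T$ trials, rerandomize the secret by adding a fresh random parity to the labels. Apply Theorem 10 and test as before, with threshold $(1-2\eta)/(4T)$. This breaks noisy parity in time
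$$2^{O(C^3w)}=2^{O(m^{2/3+4\gamma/5}\log m)},$$
contradicting Assumption B. $\square$

# 6 Automata

An automaton cannot read overlapping subsets of its input, so the hash of Section 4 is not available. We use instead a sum of functions of disjoint blocks. The hash values in a burst may then satisfy linear relations.

Exact relations turn out to be harmless. The dangerous ones cancel in all but a few blocks, since they expose those blocks to the learner. We exclude them with a nonlinear filter.

## 6.1 The construction

Fix an integer $C$ and put $t=16C$. Asymptotic notation in this section refers to $k\to\infty$ with $C$ fixed. Let $D=20Ct^2(t+1)$, and define
$$M_0=k,\qquad k_i=t^2M_i,\qquad M_{i+1}=k_i^{D+1}\qquad(0\le i<t^2).$$
Put
$$K=M_{t^2},\quad b=K^2,\quad w=(t+1)b,\quad n=Kw,\quad T=2^{Cw},\quad B=5C(t+1),\quad h_i=\frac b{4t^2\log k_i}.$$
Divide $x$ into $K$ consecutive blocks $x^{(1)},\dots,x^{(K)}$ of length $w$. Let $\mu_q(x)$ list the values of all multilinear monomials of degree $q$ whose variables lie in a single block. We make the following independent random choices.

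- $H$ is a uniform $w\times n$ matrix, and $V=\ker H$.
- $Q_1,\dots,Q_t$ are uniform matrices with $b$ rows. The *filter* is $\Phi(x)=(Q_1\mu_1(x),\dots,Q_t\mu_t(x))$.
- For each $j$, a uniform invertible linear map sends $x^{(j)}$ to $(u_j(x),y_j(x))\in\mathbf F\times\mathbf F^t$.

Then choose $x_0\in V$ uniformly and let $W=\{x\in V:\Phi(x)=\Phi(x_0)\}$.

Let $m'=\lfloor k/2^{t+1}\rfloor$ and $m=m'b$. Fix Vandermonde vectors $g_1,\dots,g_K\in\mathbf F^{m'}$, any $m'$ of which are linearly independent. Put
$$a(x)=\sum_{j=1}^K y_j(x)[u_j(x)]\,g_j\ \in\ \mathbf F^{m'}=\mathbf F_2^m .$$
For $z\in\mathbf F_2^m$, let $f_z(x)$ be TRUE exactly when $x\in W$ and $\langle z,a(x)\rangle=1$.

An automaton can compute $f_z$ by storing its position, the current block, and the running sums for $Hx$, $\Phi(x)$ and $\langle z,a(x)\rangle$. It needs at most $s=2^{4w}$ states.

Call a vector $\Delta$ *regular* if it has the following two properties.

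1. For every $i<t^2$: if $\Delta$ vanishes on at least $M_{i+1}$ blocks, then every set of $k_i$ blocks contains at most $h_i$ ones of $\Delta$.
2. Fewer than $B$ blocks $j$ have both $\Delta^{(j)}\ne0$ and $u_j(\Delta)=0$.

Let Bad be the set of irregular vectors in $V$.

**Lemma 12** *With probability $1-o(1)$, the following hold.*

*(a) $H$ has full rank, $(V,\mathrm{Bad})$ is sparse, and $|W|\ge2^{-w}|V|$.*

*(b) Let $i<t^2$ and $1\le q\le t$. Take at most $t$ vectors of weight at most $th_i$, all supported in the same $k_i$ blocks. If the sum $\nu$ of their images under $\mu_q$ is nonzero, then $Q_q\nu\ne0$.*

**Proof:** The rank statement is standard. Since $L=\mathrm{poly}(w)$, inequality (1) and Markov's inequality give $\mathrm{hit}(V\setminus\{0\})\le2^{-w/4}\le T^{-3/t}$ with probability $1-o(1)$. Also $\tau2^{-w}\le2^{-w/4}$.

Suppose $Z_\ell$ violates property 1 for some $i$. Then there are disjoint sets $S,S'$ of blocks, with $|S|\le k_i$ and $|S'|=M_{i+1}$, such that $Z_\ell$ has more than $h_i$ ones in $S$ and none in $S'$. The coordinates of $Z_\ell$ are exchangeable. Conditioning on the weight in $S\cup S'$, we see that for fixed $S,S'$ this has probability at most
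$$(k_i/M_{i+1})^{h_i}=2^{-Db/(4t^2)}=T^{-5}.$$
There are at most $t^23^K=2^{o(w)}$ choices of $i,S,S'$. A fixed vector violates property 2 with probability at most $K^B2^{-bB}=K^BT^{-5}$. Hence $\mathrm{hit}(\mathrm{Bad})\le T^{-3}$ with probability $1-o(1)$.

The filter takes at most $2^{w-b}$ values. So $x_0$ lies in a fiber of size less than $2^{-w}|V|$ with probability at most $2^{-b}$. This proves (a).

For (b), the number of vectors of weight at most $th_i$ on $k_i$ given blocks is at most
$$\left(\frac{ek_iw}{th_i}\right)^{th_i}\le k_i^{2th_i}=2^{b/(2t)}.$$
So there are at most $t^32^K2^{b/2}$ choices of $i$, $q$ and $\nu$. Each nonzero $\nu$ is annihilated with probability $2^{-b}$. $\square$

From now on we assume (a) and (b).

## 6.2 The filter

Say that block $j$ is *odd* for a set $I\subseteq\mathbf F_2^n$ if some value occurs an odd number of times among the $x^{(j)}$, $x\in I$. This notion is unchanged when $I$ is translated. If block $j$ is not odd, then every function of that block with values in a vector space over $\mathbf F_2$ sums to zero over $I$.

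**Lemma 13** *Let $I$ be a set of at most $t$ points whose pairwise differences are regular. If $\Phi$ is constant on $I$, then $I$ has either no odd blocks or at least $k$ of them.*

**Proof:** There are fewer than $t^2$ pairs in $I$. So for some $i<t^2$, no pair agrees on a number of blocks in the range $[M_i,M_{i+1})$. Join two points if they agree on at least $M_{i+1}$ blocks. Suppose $I$ has an odd block. Then so does some connected component $I'$.

We claim that $I'$ has at least $k_i$ odd blocks. If $|I'|$ is odd, then all $K$ blocks are odd. So suppose that $|I'|$ is even and that its odd blocks lie in a set $S$ of $k_i$ blocks.

Fix $x\in I'$ and write the points of $I'$ as $x+\Delta$. Let $\bar\Delta$ agree with $\Delta$ on $S$ and vanish elsewhere. By connectivity and property 1, each $\bar\Delta$ has weight at most $th_i$. The blocks outside $S$ are not odd, so $\sum\mu_q(\Delta)=\sum\mu_q(\bar\Delta)$ for all $q\ge1$.

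In an odd block, some polynomial of degree less than $t$ equals 1 at a value of odd multiplicity and 0 at the other values which occur. Hence some monomial of degree less than $t$ has nonzero sum over the $\Delta$. It is not the constant monomial, since $|I'|$ is even. Let $q\ge1$ be least such that $\nu=\sum\mu_q(\Delta)$ is nonzero.

Expand $\mu_q(x+\Delta)$ as a polynomial in $\Delta$. The terms of degree less than $q$ sum to zero, so $\sum\mu_q(x+\Delta)=\nu$. By Lemma 12(b), $\sum Q_q\mu_q(x+\Delta)\ne0$. This is impossible, because $\Phi$ is constant on $I'$ and $|I'|$ is even. The claim follows.

Points in different components agree on fewer than $M_i$ blocks. So all but at most $\binom t2M_i$ of the odd blocks of $I'$ are also odd for $I$. This leaves at least $t^2M_i-\binom t2M_i\ge k$ blocks. $\square$

## 6.3 The reduction

**Lemma 14** *Let $0<\eta<\frac12$ and $\eta_0=\eta^t/(4t)$. Given noisy parity examples with secret $z$ and noise rate $\eta_0$, a shape oracle for $f_z$ on $V$ with noise rate $\eta$ can be implemented in expected time $2^{O(w)}$.*

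**Proof:** Let $\Sigma$ be a shape. Call $J\subseteq\Sigma$ *clean* if each of its subsets has either no odd blocks or at least $k$. For clean $J$, we first show how to generate a uniform $x\in\mathbf F_2^n$ with independently $\eta$-noisy values of $\langle z,a(x+\Delta)\rangle$ for $\Delta\in J$.

Let $J_0\subseteq J$ be maximal such that each nonempty subset of $J_0$ has an odd block. By maximality, each $a(x+\Delta)$ with $\Delta\in J$ is a fixed sum of vectors $a(x+\Delta')$ with $\Delta'\in J_0$.

*The set $J_0$ has defect zero.* Otherwise, for some value of the fingerprints, there are vectors $\lambda_\Delta\in\mathbf F^{m'}$ for $\Delta\in J_0$, not all zero, which annihilate the linear part of the map in Lemma 7. The values of $y_j$ at distinct points are unconstrained. So for every $j$, and every class $R$ of elements of $J_0$ with equal $j$th fingerprints,
$$\Big(\sum_{\Delta\in R}\lambda_\Delta\Big)\cdot g_j=0. \tag{3}$$

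Choose an $\mathbf F_2$-linear functional which does not vanish on all the $\lambda_\Delta$. Let $I$ be the set of $\Delta$ for which its value on $\lambda_\Delta$ is 1. Then $I$ has at least $k$ odd blocks. By property 2, in at least $k-t^2B\ge k/2$ of them, two elements of $J_0$ have equal fingerprints only when their blocks are equal.

Each such block has a class $R$ with $|R\cap I|$ odd, and hence with $\sum_R\lambda_\Delta\ne0$. One class $R$ recurs in at least $k/2^{t+1}\ge m'$ blocks. This contradicts (3) and the choice of the $g_j$.

*Adjusting the noise.* Lemma 7 now gives a uniform $x$ and noisy values on $J_0$. Adding these gives values on $J$. Their error vector is independent of $x$. It has a known distribution $\sigma$ on $\mathbf F_2^J$, with $\sigma(0)\ge1-t\eta_0$.

Let $\pi$ be the distribution of independent noise of rate $\eta$, and let $\delta$ be the point mass at $0$. Since $\|\delta-\sigma\|_1\le\eta^t/2$, the convolution series
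$$\kappa=\sum_{i\ge0}(\delta-\sigma)^{*i}*\pi$$
converges. It has total mass 1 and satisfies $\sigma*\kappa=\pi$. Every entry of $\pi$ is at least $\eta^t$, and the terms with $i\ge1$ have total norm at most $\eta^t$. So $\kappa$ is a probability distribution. Adding an independent sample from $\kappa$ produces the required noise.

*The oracle.* Choose $J\subseteq\Sigma$ uniformly. If it is clean, generate $x$ and its noisy values as above. Accept if $x\in V$ and $J=\{\Delta\in\Sigma:x+\Delta\in W\}$. In all other cases start again.

By Lemma 13, the set $\{\Delta\in\Sigma:x+\Delta\in W\}$ is clean for every $x\in V$. So each $x\in V$ is accepted for exactly one $J$. The accepted point is therefore uniform in $V$, and each attempt succeeds with probability $2^{-|\Sigma|-w}$. The points outside $J$ have label FALSE, and we add their noise ourselves. $\square$

**Proof of Theorem 3:** Suppose a learner runs in time $s^c$ for an integer $c$, and take $C=4c$. Given noisy parity examples of rate $\eta_0$, use Lemma 14 and Theorem 6 to generate a noisy walk for $f_z$. Outside $V$ the true labels are FALSE and we supply the noise. Run the learner on this walk.

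With probability $2/3-o(1)$ its hypothesis has error at most $2^{-4w}$. The set $W$ has density at least $2^{-2w}$, so the error on $W$ is then $o(1)$.

Call the oracle on the shape $\{0\}$ until it has produced $w$ points of $W$. Accept if the hypothesis agrees with more than a $(3-2\eta)/4$ fraction of their labels. Stop the whole computation after $2^{O(w)}$ steps, which changes the probabilities by $o(1)$.

For noisy parity examples we accept with probability at least $2/3-o(1)$. For uniform labels, the test labels are uniform and independent of the hypothesis, so we accept with probability $o(1)$.

Finally, $m=\Theta(kw)$ and $w=k^{O(1)}$. The running time is therefore at most $2^{m^{1-\gamma}}$ for some $\gamma>0$ depending on $c$. This contradicts Assumption C. $\square$

# 7 Circuits with parity gates

With parity gates we can use dense linear forms. The defect can then be made zero, and any function can be planted.

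**Proof of Theorem 4:** Let $F$ be a circuit of size $s$ and depth $d$ on $m\le s$ variables. Put $T=T(s^{10})$ and $\Lambda=\lceil\log T\rceil\le s$. Set
$$t=3\Lambda,\quad B=4\Lambda,\quad k=t^2B,\quad b=\lceil\log(8t^2)\rceil,\quad n=4k(b+m2^b),\quad r=\lceil\log(200L)\rceil .$$
Then $n=O(s^6)$, while $L$ and $2^r$ are $O(s^8)$.

Choose independent uniform linear forms to make up an $r\times n$ matrix $H$, fingerprints $u_1,\dots,u_k\in\mathbf F_2^b$, and tables $y_1,\dots,y_k$. Each table has $2^b$ entries in $\mathbf F_2^m$. Let $a(x)$ be the sum over $j$ of entry number $u_j(x)$ of the table $y_j(x)$. Define $V$ and Bad as in Section 4.

A fixed nonzero vector lies in $V$ with probability $2^{-r}$. It lies in Bad with probability at most
$$\binom kB2^{-bB}\le(et^22^{-b})^B\le T^{-4}.$$
By (1) and Markov's inequality, with probability at least $0.97$ the forms are linearly independent, $\mathrm{hit}(V\setminus\{0\})\le1/2$, and $\mathrm{hit}(\mathrm{Bad})\le100LT^{-4}\le T^{-3}$. In this case $(V,\mathrm{Bad})$ is sparse.

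In a shape, at most $\binom t2B<k$ values of $j$ give two equal fingerprints. So for some $j$ all the points read different entries of $y_j$, and the defect is zero.

Let $f(x)=F(a(x))$ on $V$, and let $f$ be FALSE elsewhere. Each bit of $a$ is a parity of ANDs of possibly negated parities. So $f$ has depth at most $d+4$ and size at most $s^{10}$. By Lemma 7 and Theorem 6, we can simulate its walk from independent examples of $F$ in time $T^{O(1)}$.

With probability more than $1/2$ overall, the learner returns $h$ with error at most $s^{-10}$. Its error on $V$ is then at most $2^rs^{-10}=O(s^{-2})$. As in Theorem 10, evaluating $h$ at a random preimage of $\alpha$ predicts $F(\alpha)$ with this error. After we fix the predictor's coins at random, its error is at most $1/(4s)$ with probability $1-o(1)$.

We run this procedure three times and keep the hypothesis which does best on $\mathrm{poly}(s)$ fresh examples. No property of the gates of $F$ was used. $\square$

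# 8 Discussion

## 8.1 Comparison with other models

The functions of Section 4 are easy for a learner which has membership queries and is told the linear forms. Such a learner can query each $F_v$ at any point. A block function is computed by an automaton with $O(2^k)$ states over the alphabet $\mathbf F$. So Angluin's algorithm [1] learns all $2^w$ of them in time $\mathrm{poly}(s)$. Our lower bound holds even if the random walk learner is told the forms, because the reduction chooses them.

Agnostic learning of DNF with queries is the subject of the recent preprint [28], which we do not use. Together with Theorem 2, any polynomial time query algorithm for this problem separates walks from queries on DNF itself, under Assumption A or B.

The Random Walk model simulates the Noise Sensitivity model [12, Proposition 10]. The superpolynomial lower bounds of Theorems 1–3 therefore hold in that model too, under the same assumptions.

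## 8.2 Questions for further work

Our proof of Theorem 3 needs the noise. We have not determined whether automata of polynomial size can be learned in polynomial time from a noiseless walk. The same question for sparse polynomials over $\mathbf F_2$ is also unresolved here.

Theorem 2 concerns excess error $1/s$ and says nothing about constant excess error. Finally, it would be interesting to replace the exponent $k^{1/2+\gamma}$ in Assumption A by any unbounded function of $k$.

# A Proof of Lemma 9

Here $o(1)$ refers to $k\to\infty$, uniformly in $b$ and $C$. Let $R=w+k(t+1)b$ be the total number of forms. For large $k$, the definitions (2) give $L=\mathrm{poly}(w)$ and
$$R\le n/8,\quad (w+k)2^{(t+1)b}\le2^{w/8},\quad n\le e^{w/(8K)},\quad (ew/b)^{Kb}\le e^{w/8},\quad 2k\le2^{b/2}.$$
We will also use the inequality
$$\tfrac12+\tfrac12(1-1/K)^g\le\exp\big(-\tfrac14\min\{g/K,1\}\big). \tag{4}$$

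*Supports.* Each support has expected size $w$. By a Chernoff bound, all of them have size at most $2w$ except with probability $(w+k)e^{-w/3}=o(1)$.

*Independence.* Consider a nonempty sum of forms which involves exactly $g$ groups. Its $n$ coefficients are independent, and each is zero with the probability on the left of (4). There are at most $2^{gw/8}$ such sums, and at most $2^R$ sums altogether. So some sum vanishes with probability at most
$$\sum_{g=1}^K2^{gw/8}e^{-gw/4}+2^Re^{-n/4}=o(1).$$

*Distance.* By (4), a vector of weight $g$ lies in $V$ with probability at most $\exp(-\frac w4\min\{g/K,1\})$. There are at most $(ew/b)^{Kb}$ vectors of weight at most $Kb$. So $V$ contains a nonzero one with probability at most
$$\sum_{g=1}^Kn^ge^{-gw/(4K)}+e^{w/8}e^{-w/4}=o(1).$$

*Sparseness.* Let $V'$ and $\mathrm{Bad}'$ be the sets of elements of $V$ and Bad with weight greater than $Kb$. A fixed vector $\Delta$ of such weight lies in $V'$ with probability at most $e^{-w/4}$. The events $u_j(\Delta)=0$ are independent, and each has probability at most $(1-1/K)^{Kb}+2^{-b}\le2^{1-b}$. So $\Delta$ lies in $\mathrm{Bad}'$ with probability at most
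$$(k2^{1-b})^B\le2^{-bB/2}=T^{-4}.$$
By (1) and Markov's inequality, with probability at least $0.98$ we have
$$\mathrm{hit}(V')\le100Le^{-w/4}\le2^{-w/4}\qquad\text{and}\qquad\mathrm{hit}(\mathrm{Bad}')\le100LT^{-4}\le T^{-3}.$$
When the distance bound holds, $V'=V\setminus\{0\}$ and $\mathrm{Bad}'=\mathrm{Bad}$. Since $\tau2^{-w}\le2^{-w/4}\le T^{-3/t}$, the pair is sparse. $\square$
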